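\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\gb}{\bar\gamma}
\allowdisplaybreaks

\title{Focused variable selection in spatial lag models: a necessary and sufficient condition for asymptotic normality, and the limit laws beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Focused variable selection in spatial lag models rests on the asymptotic normality of submodel maximum likelihood estimators under local misspecification. We determine when this normality holds and what replaces it otherwise. The weight matrix $W$ has real eigenvalues, or else $W$ and the lag parameter $\rho$ are nonnegative. Dense networks, dominant units and roots arbitrarily close to unity are allowed. We obtain the limit laws of the estimators in terms of a Hilbert--Schmidt operator. When the narrow model is a pure spatial autoregression, we prove that the Gaussian limit holds for all submodels if and only if the stable rank of $W(I-\rho W)^{-1}$ tends to infinity. If it does not, no deterministic centering and scaling makes the narrow estimator of $\rho$ asymptotically normal. Under a weaker condition the Gaussian theory remains valid conditionally on the observed information. This gives the bias and variance needed for the focused information criterion in situations where the usual formula fails.
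\end{abstract}

\section{Introduction}
The spatial lag model (SLM) is a standard tool for responses that interact across regions or through a network, and it is usually fitted by maximum likelihood \citep{ord}. When the aim is to estimate one particular quantity, the covariates may be chosen with the focused information criterion (FIC) of \citet{ch03}; see \citet{ch26} for a survey. \citet{pkm} developed this criterion for the Gaussian SLM. Their Theorem 1, from which their other results are derived, asserts that the score and the maximum likelihood estimator (MLE) of every submodel are asymptotically normal under local misspecification. Their assumptions do not suffice for this conclusion: the star network satisfies them and gives a Cauchy limit (Section \ref{sec:ex}). This raises the question of which weight matrices do give a normal limit.

Several sufficient conditions are known for correctly specified models. \citet{lee} assumes bounded row and column sums for $W$ and $(I-\rho W)^{-1}$, and \citet{oo} replace these by bounds on spectral norms. Dominant units are studied by \citet{py} and by \citet{lyy}, who allow column sums of order $n^{a}$ with $a<1$. Roots near unity are treated by \citet{ly} and, with random norming, by \citet{rl}. More recently, \citet{jwwx} and \citet{ll} have proved central limit theorems for network data that apply to spatial autoregressions. In the other direction, \citet{hm13,hm18} derive the exact distribution of the MLE and exhibit nonstandard behavior in special designs such as group interaction. \citet{mu} obtain non-Gaussian limits for least squares when $W$ is assumed to approximate an integral operator. We know of no earlier necessary and sufficient condition for the MLE, and no limit theorem for it that covers all these regimes.

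This paper provides both. Theorem \ref{T1} gives the limit laws of the score and the MLE with no condition on row sums, column sums, degrees or the distance to a unit root. Theorem \ref{T2}, the main result, characterizes the Gaussian case. Theorem \ref{T3} extends the sufficiency part to non-normal innovations. Theorems \ref{T4} and \ref{T5} show that a conditional version of the FIC asymptotics holds more widely. Spectral conditions for the normality of a quadratic form are classical \citep{dj}, as is the use of observed information in mixed normal problems \citep{sw}. The main new steps are a global bound on the likelihood and a proof that none of the other limit laws of the narrow estimator happens to be normal.

Section \ref{sec2} contains the local asymptotics and examples. Section \ref{sec3} treats the observed information and the FIC, and Section \ref{sec4} concludes. Assumptions and proofs are in the appendices.

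\section{Focused variable selection and local asymptotics}\label{sec2}
\subsection{Model and its likelihood}
Consider the model
\begin{equation}\label{model}
Y=\rho WY+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),
\end{equation}
where $W$ is $n\times n$, $X$ is $n\times p$, both are nonrandom, and $\theta=(\rho,\sigma^2,\beta)$. The parameter $\rho$ ranges over the interval $\mathcal R$ of Assumption \ref{A2}. A submodel $S\subseteq\{1,\dots,p\}$ keeps the columns $X_S$ and has parameter $\theta_S=(\rho,\sigma^2,\beta_S)$. Put
\[
E=X_S(X_S^\top X_S)^{-1/2},\qquad P=EE^\top,\qquad M=I-P,
\]
and let $P_X$ be the projection onto the span of all columns of $X$. The MLE $\hat\rho_S$ is a global maximizer over $\mathcal R$ of
\begin{equation}\label{prof}
\det(I-\rho W)\,\|M(I-\rho W)Y\|^{-n}.
\end{equation}
The estimators $\hat\beta_S$ and $\hat\sigma^2_S$ are the coefficient vector and the mean squared residual in the regression of $(I-\hat\rho_SW)Y$ on $X_S$.

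We write $\|B\|$ for the operator norm, $\|B\|_F$ for the Frobenius or Hilbert--Schmidt norm, and $r(B)$ for the spectral radius. The stable rank of $B$ is $\|B\|_F^2/\|B\|^2$.

\subsection{Local model misspecification}
Fix a null value $\theta_0=(\rho_0,\sigma_0^2,\beta_0)$, and consider submodels $S$ that contain the support of $\beta_0$. The data are generated under $\theta_n=(\rho_0,\sigma_0^2,\beta_n)$, where
\[
d_n=X(\beta_n-\beta_0)/\sigma_0
\]
is bounded in norm. All of $W$, $X$ and $\theta_0$ may depend on $n$. The setting of \citet{pkm} is $\beta_0=0$ and $\beta_n=\delta/\sqrt n$, with $\rho_0$ and $\sigma_0$ fixed. Define
\[
G=W(I-\rho_0W)^{-1},\qquad \gb=\tr G/n,\qquad H=G-\gb I,\qquad \nu=X\beta_0/\sigma_0,
\]
\[
s^2=\tr H^2+\|H\|_F^2+\|MG\nu\|^2,\qquad K_n=H/s,\qquad g_n=MG\nu/s .
\]
With $t=\rho-\rho_0$, define the invertible matrix $L$ by
\[
L(\theta_S-\theta_{0,S})=\begin{pmatrix}
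st\\
\sqrt{n/2}\,\{(\sigma^2-\sigma_0^2)/\sigma_0^2+2\gb t\}\\
E^\top\{X_S(\beta_S-\beta_{0,S})/\sigma_0+tG\nu\}
\end{pmatrix}.
\]
Let $\xi_n=(I-\rho_0W)Y/\sigma_0-\nu$, which is $N_n(d_n,I)$. The scores at $\theta_0$ for $\rho$, $\sigma^2$ and $\beta_S$ are $\xi_n^\top G(\nu+\xi_n)-\tr G$, $(\|\xi_n\|^2-n)/(2\sigma_0^2)$ and $X_S^\top\xi_n/\sigma_0$. Together they form the vector $L^\top T_n$, where
\[
T_n=\Big(\xi_n^\top K_n\xi_n+g_n^\top\xi_n,\ \ \frac{\|\xi_n\|^2-n}{\sqrt{2n}},\ \ E^\top\xi_n\Big).
\]
Under $\theta_0$, $T_n$ has mean zero and identity covariance. Hence $L^\top L$ is the Fisher information of submodel $S$, and $s^2$ is the efficient information for $\rho$. The standardized score is $T_n$, and the standardized estimator is
\[
Z_n=L(\hat\theta_S-\theta_{0,S}).
\]
The Gaussian theory claims that both are asymptotically $N(m_n,I)$, with
\[
m_n=(g_n^\top d_n,\ 0,\ E^\top d_n).
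\]

\subsection{Local asymptotics for general weights}
A choice of orthonormal basis identifies $\mathbb R^n$ with the first $n$ coordinates of $\ell^2$. We use bases that begin with the columns of $E$ and whose first $p$ vectors span the columns of $X$. Then $E$, $P$ and $P_X$ do not depend on $n$.

Let $\zeta_1,\zeta_2,\dots$ and $N_1,N_2$ be independent standard normal variables, and put $\xi=d+\zeta$ for $d\in\ell^2$. For $a\in\ell^2$ and a Hilbert--Schmidt operator $B$, the variables $a^\top\xi$, $B\xi$ and
\[
Q_B(\xi)=\sum_{i,j}B_{ij}(\xi_i\xi_j-1_{\{i=j\}})
\]
are defined as $L^2$ limits. The regularized determinant is $\det_2(I-hB)=\prod_j(1-h\lambda_j)e^{h\lambda_j}$, where the $\lambda_j$ are the eigenvalues of $B$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold and fix $S$. Every subsequence has a further subsequence with the following properties. In suitable bases, $\|K_n-K\|\to0$ for a Hilbert--Schmidt operator $K$, $g_n\to g$ and $d_n\to d$. The endpoints of $s(\mathcal R-\rho_0)$ converge to those of a closed interval $\mathcal H$, possibly unbounded. The number $c=1-\tr K^2-\|K\|_F^2-\|g\|^2$ is nonnegative. Moreover:
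\begin{enumerate}
\item $T_n\xrightarrow{d}T=\big(Q_K(\xi)+g^\top\xi+\sqrt c\,N_1,\ N_2,\ E^\top\xi\big)$.
\item If Assumption \ref{A3} also holds, the MLE exists with probability tending to one and $Z_n$ is tight. Every limit law of $(T_n,Z_n)$ is that of $(T,Z)$, where
\[
Z=\big(\hat h,\ N_2,\ E^\top(\xi-\hat hK\xi)\big)
\]
and $\hat h$ is a maximizer over $\mathcal H$ of
\begin{equation}\label{Lam}
\Lambda(h)={\det}_2(I-hK)\exp\Big\{h\,(T_1-\xi^\top PK\xi)-\frac{h^2}{2}\big(\|MK\xi+g\|^2+c\big)\Big\}.
\end{equation}
The maximizer is almost surely unique under Assumption \ref{A2}(a), and whenever $r(K)=0$.
\end{enumerate}
\end{theorem}

The operator $K$ records the directions in which $G$ is as large as $s$. Their importance is measured by
\[
\kappa_{n,S}=\frac{\|G\|}{(\|G\|_F^2+\|MG\nu\|^2)^{1/2}} .
\]

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
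\item For each $S$, $T_n-m_n\xrightarrow{d}N(0,I)$ if and only if $\kappa_{n,S}\to0$. In that case $Z_n-T_n\to0$ in probability, so that
\begin{equation}\label{AN}
Z_n-m_n\xrightarrow{d}N_{|S|+2}(0,I).
\end{equation}
\item If $\beta_0=0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\|G\|_F^2/\|G\|^2\to\infty$;
\item[(ii)] \eqref{AN} holds for every $S\subseteq\{1,\dots,p\}$;
\item[(iii)] $a_n(\hat\rho_\emptyset-b_n)\xrightarrow{d}N(0,1)$ for some constants $a_n>0$ and $b_n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose, as is implicit in \citet{pkm}, that the Fisher information divided by $n$ has a positive definite limit. Then $s^2\asymp n$, and in their setting the conclusion of their Theorem 1 holds if and only if $\|G\|=o(\sqrt n)$. Theorem \ref{T2} also covers rates slower and faster than $\sqrt n$.
\end{remark}

The sufficiency of the condition does not depend on normal innovations.

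\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\kappa_{n,S}\to0$. Suppose only that the $\epsilon_i/\sigma_0$ are independent draws from a fixed law with mean zero, variance one and finite fourth moment. Then $Z_n-T_n\to0$ in probability. If also $\max_i(g_{n,i}^2+P_{ii})\to0$ in the original coordinates, then $Z_n-m_n\xrightarrow{d}N(0,\Sigma)$ along any subsequence on which the covariance matrix of $T_n$ under $\theta_0$ tends to $\Sigma$.
\end{theorem}

\subsection{Examples of weight matrices}\label{sec:ex}
\begin{enumerate}
\item Bounded norms and dominant units. If $\|G\|$ is bounded, then $\kappa_{n,S}\to0$ as soon as $s\to\infty$. In general, $\|G\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $G$. So if the row sums are bounded and $s^2\asymp n$, column sums of order $o(n)$ suffice.

\item The star. Let unit 1 be linked to all other units, with no further links, and let $W$ be row normalized. Write $e_1$ for the indicator of unit 1 and $u$ for the indicator of the other units, scaled to unit length. Then
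\[
W=(n-1)^{1/2}ue_1^\top+(n-1)^{-1/2}e_1u^\top,\qquad G=\frac{W+\rho_0W^2}{1-\rho_0^2}.
\]
Fix $|\rho_0|<1$ and $\sigma_0$, let $\beta_0=0$, and take $X^\top X=nI$ with columns orthogonal to $e_1$ and $u$. The eigenvalues of $W$ are $0$ and $\pm1$, the assumptions of \citet{pkm} hold, and the average information has a positive definite limit. However, $s^2\sim n/(1-\rho_0^2)^2$ and $\|K_n-ue_1^\top\|_F\to0$. So $\hat h$ is a ratio of independent standard normals, and
\[
\sqrt n\,(\hat\rho_S-\rho_0)/(1-\rho_0^2)\xrightarrow{d}\text{standard Cauchy}\qquad\text{for every }S .
\]
Their FIC formula assigns a finite risk to the focus $\rho$, although this limit has no mean. Exact results for complete bipartite designs, of which the star is one, go back to \citet{hm13}.

\item Lattices near a unit root. Let $W$ average over nearest neighbors on the $q$-dimensional torus with $n=N^q$ sites. Let $\beta_0=0$ and $\rho_0=1-e_n$, with $0<e_n\le1/2$. The eigenvalues $\omega_k$ of $W$, indexed by integer vectors with entries in $(-N/2,N/2]$, satisfy $1-\omega_k\asymp|k|^2/N^2$ and $\sum_k\omega_k^2=n/(2q)$. Hence
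\[
\frac{\|G\|_F^2}{\|G\|^2}=\sum_k\frac{e_n^2\omega_k^2}{(1-\rho_0\omega_k)^2}\asymp1+\sum_{j=1}^N\frac{j^{q-1}}{\{1+j^2/(e_nN^2)\}^2}.
\]
By Theorem \ref{T2}, $\hat\rho_\emptyset$ is asymptotically normal if and only if
\[
e_nn^{2/q}\to\infty\ \ (q\le3),\qquad e_n\sqrt{n\log n}\to\infty\ \ (q=4),\qquad e_n\sqrt n\to\infty\ \ (q\ge5).
\]
\end{enumerate}

\section{The spatial FIC}\label{sec3}
\subsection{Normality given the observed information}
In the star example the information in the data stays random in the limit. Such cases can be handled by conditioning on it. Let
\[
\mathcal O=\begin{pmatrix}
\tr G^2+\|WY\|^2/\sigma_0^2&\tr G/\sigma_0^2&(WY)^\top X/\sigma_0^2\\
\tr G/\sigma_0^2&n/(2\sigma_0^4)&0\\
X^\top WY/\sigma_0^2&0&X^\top X/\sigma_0^2
\end{pmatrix}.
\]
This is the negative Hessian of the wide log-likelihood at $\theta_0$, with the $\sigma^2$ row and column replaced by their expectations under $\theta_0$. Its expectation under $\theta_0$ is the Fisher information $\mathcal I_n$. Let $\mathcal O_S$ be its block for $\theta_S$, and let $\mathcal O_{S,\beta}$ be its block with rows $\theta_S$ and columns $\beta$. Put
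\[
\Omega_n=L^{-\top}\mathcal O_SL^{-1},\qquad \hat m_n=L^{-\top}\mathcal O_{S,\beta}(\beta_n-\beta_0),
\]
\[
\kappa^*_{n,S}=\|G^2\|/s^2+\|GP_X\|/s+\|Gg_n\|/s .
\]
The condition $\kappa^*_{n,S}\to0$ follows from $\kappa_{n,S}\to0$. It is strictly weaker, since it holds for the star.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If Assumption \ref{A3} holds and $\kappa^*_{n,S}\to0$, then $(T_n,Z_n,\hat m_n,\Omega_n)$ is tight. Each of its limit laws is that of $(T,\Omega^{-1}T,\hat m,\Omega)$, where $\Omega$ is almost surely positive definite and $T\mid(\hat m,\Omega)\sim N(\hat m,\Omega)$. In particular,
\[
\Omega_n^{1/2}(Z_n-\Omega_n^{-1}\hat m_n)\xrightarrow{d}N(0,I).
\]
\item Conversely, let Assumption \ref{A2}(b) hold and let $S$ be the wide model. If every limit law of $(T_n,\Omega_n)$ under $\theta_0$ satisfies $T\mid\Omega\sim N(0,\Omega)$, then $\kappa^*_{n,S}\to0$.
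\end{enumerate}
\end{theorem}

\subsection{The asymptotic mean squared error of the estimated focus}
Now let $\theta_0$ be fixed, let $\beta_n=\beta_0+\delta/\sqrt n$, and suppose that $\mathcal I_n/n$ tends to a positive definite matrix $\mathcal I$. Let $\mu(\theta)\in\mathbb R^k$ be a fixed, continuously differentiable focus. Write $J_S$ and $J_\beta$ for its Jacobians at $\theta_0$ with respect to $\theta_S$ and $\beta$, and $\hat\mu_S$ for its estimator under $S$. Define
\[
b_{n,S}=J_S\mathcal O_S^{-1}\mathcal O_{S,\beta}-J_\beta,\qquad \mathcal V_{n,S}=nJ_S\mathcal O_S^{-1}J_S^\top .
\]

\begin{theorem}\label{T5}
In this setting, under the hypotheses of Theorem \ref{T4}(1), the triple
\[
\big(\sqrt n\{\hat\mu_S-\mu(\theta_n)\},\ b_{n,S}\delta,\ \mathcal V_{n,S}\big)
\]
is tight, and each of its limits $(\Upsilon,b,\mathcal V)$ satisfies $\Upsilon\mid(b,\mathcal V)\sim N_k(b,\mathcal V)$. If the hypotheses also hold for the wide model, $\mathcal O$ may be evaluated at the wide MLE. If $\|G\|=o(\sqrt n)$, then
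\begin{equation}\label{focus}
\sqrt n\{\hat\mu_S-\mu(\theta_n)\}\xrightarrow{d}N_k\big((J_S\mathcal I_S^{-1}\mathcal I_{S,\beta}-J_\beta)\delta,\ J_S\mathcal I_S^{-1}J_S^\top\big).
\end{equation}
\end{theorem}

Thus $\|b_{n,S}\delta\|^2+\tr\mathcal V_{n,S}$ approximates the conditional mean squared error of the limit law, and it is the quantity that the FIC should estimate.

\begin{remark}
Formula \eqref{focus} has the form found by \citet{ch03} for independent data. The term $-J_\beta\delta$ is missing from Theorem 2 of \citet{pkm}. Without it the wide model would be asymptotically biased.
\end{remark}

\section{Concluding remarks and future directions}\label{sec4}
Under Assumptions \ref{A1} and \ref{A2}, the Gaussian asymptotics behind the spatial FIC hold exactly when $\kappa_{n,S}\to0$. Conditioning on the observed information extends them to $\kappa^*_{n,S}\to0$, and Theorem \ref{T1} describes the limits beyond that range.

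Some cases are not settled here. The converse results use normal innovations, and $p$ is fixed throughout. Weight matrices with nonreal eigenvalues are covered only when $W\ge0$ and $\rho_0\ge0$. For a single submodel with covariates, we prove that $\kappa_{n,S}\to0$ is necessary for the normality of the score. Its necessity for the estimator alone is proved only for the narrow model with $\beta_0=0$, which is enough to characterize normality for all submodels in that setting.

\begin{thebibliography}{99}
\bibitem[Claeskens and Hjort(2003)]{ch03} Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. \emph{J. Amer. Statist. Assoc.} 98, 900--916.
\bibitem[Claeskens and Hjort(2026)]{ch26} Claeskens, G. and Hjort, N. L. (2026). Focused information criteria. arXiv:2608.01082.
\bibitem[de Jong(1987)]{dj} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
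\bibitem[Gohberg and Krein(1970)]{gk} Gohberg, I. C. and Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.
\bibitem[Hillier and Martellosio(2013)]{hm13} Hillier, G. and Martellosio, F. (2013). Properties of the maximum likelihood estimator in spatial autoregressive models. Cemmap working paper CWP44/13.
\bibitem[Hillier and Martellosio(2018)]{hm18} Hillier, G. and Martellosio, F. (2018). Exact likelihood inference in group interaction network models. \emph{Econometric Theory} 34.
\bibitem[Jiang et al.(2025)]{jwwx} Jiang, W., Wang, Y., Wu, Z. and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.
\bibitem[Lee(2004)]{lee} Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.
\bibitem[Lee et al.(2023)]{lyy} Lee, L.-F., Yang, C. and Yu, J. (2023). QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units. \emph{J. Bus. Econom. Statist.} 41.
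\bibitem[Lee and Yu(2013)]{ly} Lee, L.-F. and Yu, J. (2013). Near unit root in the spatial autoregressive model. \emph{Spatial Economic Analysis} 8.
\bibitem[Li and Lunde(2026)]{ll} Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.
\bibitem[Mynbaev and Ullah(2008)]{mu} Mynbaev, K. T. and Ullah, A. (2008). Asymptotic distribution of the OLS estimator for a purely autoregressive spatial model. \emph{J. Multivariate Anal.} 99.
\bibitem[Olejnik and Olejnik(2020)]{oo} Olejnik, J. and Olejnik, A. (2020). QML estimation with non-summable weight matrices. \emph{J. Geographical Systems} 22.
\bibitem[Pandhare et al.(2025)]{pkm} Pandhare, S., Kappara, D. and Mukhopadhyay, S. (2025). Variable selection in spatial lag models using the focussed information criterion. arXiv:2510.26177.
\bibitem[Pesaran and Yang(2021)]{py} Pesaran, M. H. and Yang, C. F. (2021). Estimation and inference in spatial models with dominant units. \emph{J. Econometrics} 221.
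\bibitem[Ord(1975)]{ord} Ord, K. (1975). Estimation methods for models of spatial interaction. \emph{J. Amer. Statist. Assoc.} 70, 120--126.
\bibitem[Ramer(1974)]{ramer} Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.} 15, 166--187.
\bibitem[Rossi and Lieberman(2023)]{rl} Rossi, F. and Lieberman, O. (2023). Spatial autoregressions with an extended parameter space and similarity-based weights. \emph{J. Econometrics} 235.
\bibitem[Simon(2005)]{simon} Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.
\bibitem[Sweeting(1980)]{sw} Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. \emph{Ann. Statist.} 8, 1375--1381.
\end{thebibliography}

\appendix
\section{Appendix: Assumptions and related discussions}
Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $W$.

\begin{assumption}\label{A1}
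The number $p$ is fixed, $X$ has rank $p$, and $\sup_n\|d_n\|<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
$W$ is nonzero and has zero diagonal, and one of the following holds for all $n$.
\begin{enumerate}
\item[(a)] All $\omega_i$ are real, $\mathcal R=\{\rho:\rho\omega_i<1\text{ for all }i\}$, $\rho_0\in\mathcal R$, and $\sup_n|\rho_0|\,r(W)<\infty$.
\item[(b)] $W$ has nonnegative entries, $r(W)=1$, $\mathcal R=[-1,1)$ and $0\le\rho_0<1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A3}
$\liminf_n(\|MH\|_F^2+\|MG\nu\|^2)/s^2>0$.
\end{assumption}

Case (a) is the real-eigenvalue setting of \citet{pkm}. Its last condition is automatic when $W$ is row normalized and $|\rho_0|<1$. Case (b) covers every row-normalized directed network with nonnegative spatial dependence.

Assumption \ref{A3} says that the covariates do not absorb almost all of the spatial lag. It holds for $S=\emptyset$, because $\tr H^2\le\|H\|_F^2$. It also holds when $\kappa_{n,S}\to0$, because $\|PH\|_F^2\le p\|H\|^2=o(s^2)$. This is why Theorem \ref{T2} does not need it.

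\section{Appendix: Proofs}
Write $\Pi_m$ for the projection onto the first $m$ coordinates and $\langle\cdot,\cdot\rangle$ for the Hilbert--Schmidt inner product. We often use the following fact.
\begin{quote}
(F) If $\|B_n\|\to0$ and $\|B_n\|_F$ is bounded, then $B_n\to0$ in the Schatten norms of orders 3 and 4, and $\langle B,B_n\rangle\to0$ for every Hilbert--Schmidt $B$.
\end{quote}
The last claim follows by approximating $B$ with operators of finite rank.

\subsection{Two lemmas}
\begin{lemma}\label{L1}
Let Assumption \ref{A2} hold.
\begin{enumerate}
\item $H\ne0$, $\tr H^2\ge0$ and $|\gb|\le Cn^{-1/2}\|H\|_F$, with $C$ independent of $n$. One of $\pm r(G)$ is an eigenvalue of $G$. The distance from $\rho_0$ to the boundary of $\mathcal R$ is $1/r(G)$.
\item If $\rho_0+t$ lies in the closure of $\mathcal R$, then $1-t\gb>0$. With $u=t/(1-t\gb)$,
\[
0\le\det(I-uH)\le(1+u^2w/n)^{n/2},
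\]
where $w=0$ in case (a) and $w=0.99\,(1+\rho_0\gb)^2(1+\rho_0)^{-2}\sum_i|\omega_i|^2$ in case (b).
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of $G$ and $H$ are $\gamma_i=\omega_i/(1-\rho_0\omega_i)$ and $\lambda_i=\gamma_i-\gb$.

1. If $H=0$, then $W=\gb(I-\rho_0W)$. Taking traces gives $\gb=0$ and so $W=0$, which is excluded. From $G=W+\rho_0WG$ and $\tr W=0$ we get $n\gb=\rho_0\sum_i\omega_i\lambda_i$. Schur's inequality $\sum_i|\lambda_i|^2\le\|H\|_F^2$ then bounds $\gb$.

In case (a) the $\gamma_i$ are real and $\mathcal R-\rho_0=\{t:t\gamma_i<1\text{ for all }i\}$, which gives the remaining claims. In case (b), $G=\sum_{k\ge0}\rho_0^kW^{k+1}$ is nonnegative, so $\tr H^2=\sum_{i\ne j}G_{ij}G_{ji}+\sum_iH_{ii}^2\ge0$. By the Perron--Frobenius theorem, $r(G)=1/(1-\rho_0)$ is an eigenvalue of $G$.

2. Whenever $1-t\gb\ne0$,
\begin{equation}\label{fact}
I-(\rho_0+t)W=(1-t\gb)(I-uH)(I-\rho_0W).
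\end{equation}
In case (a) the numbers $1-t\gamma_i$ are nonnegative, and they are not all zero because $\tr W=0$. Their mean is $1-t\gb$, so the claim is the AM--GM inequality.

In case (b), $0\le\gb<1/(1-\rho_0)$, so $1-t\gb>0$. Let $\phi(\rho)=\det(I-\rho W)^{1/n}$ and $\rho=\rho_0+t$. Then
\[
\det(I-uH)^{1/n}=\frac{\phi(\rho)}{\phi(\rho_0)(1-t\gb)} .
\]
We have $\phi'(\rho_0)=-\gb\phi(\rho_0)$ and $\phi''(\rho_0)=-\phi(\rho_0)\tr H^2/n\le0$. The latter holds at every point of $[0,1)$, so $\phi$ is concave on $[0,1]$. It lies below its tangent at $\rho_0$, which proves the claim for $\rho\ge0$. Taking $\rho=0$ also gives $1/\phi(\rho_0)\le1+\rho_0\gb$.

Now let $-1\le\rho<0$. Let $\omega$ be a uniformly chosen eigenvalue of $W$, and put $v=\E|\omega|^2$ and $y=|1-\rho\omega|\in[0,2]$. Since $\E\omega=0$ and $\E\omega^2\ge0$, we have $\Var(\operatorname{Re}\omega)\ge v/2$. Also $\Var(|\omega|^2)\le v$. The triangle inequality for standard deviations gives $\Var(y^2)\ge(\sqrt2-1)^2\rho^2v$. Hence
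\[
\phi(\rho)^2\le(\E y)^2=1+\rho^2v-\Var y\le1+\rho^2v-\Var(y^2)/16\le1+0.99\rho^2v .
\]
Combine this with $1/\phi(\rho_0)\le1+\rho_0\gb\le1-t\gb$ and $|\rho|\le|t|/(1+\rho_0)$.
\end{proof}

Put $\tau_n=\gb/s$. By Lemma \ref{L1},
\begin{equation}\label{tau}
\|K_n\|_F\le1,\qquad \|g_n\|\le1,\qquad \tau_n=O(n^{-1/2}),\qquad s^2\asymp\|G\|_F^2+\|MG\nu\|^2 .
\end{equation}
In particular, $\kappa_{n,S}\to0$ if and only if $\|K_n\|\to0$.

The next lemma is a linear case of the change of variables formula of \citet{ramer}. We include a proof.

\begin{lemma}\label{L2}
Let $K$ be Hilbert--Schmidt, let $g$ have finitely many nonzero coordinates, and put $\eta=K\zeta+g$. Suppose $\det_2(I-hK)>0$, and let
\[
F={\det}_2(I-hK)\exp\{hQ_K(\zeta)+hg^\top\zeta-h^2\|\eta\|^2/2\}.
\]
Then $\E[F\varphi(\|\eta\|)]=\E\varphi(\|(I-hK)^{-1}\eta\|)$ for all bounded continuous $\varphi$. In particular $\E F=1$.
\end{lemma}

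\begin{proof}
In finite dimensions, $F$ is the density, relative to the standard normal law, of the solution $x$ of $x-h(Kx+g)=\zeta$. This solution satisfies $Kx+g=(I-hK)^{-1}\eta$, which gives the identity.

In general, apply this to $K^{(m)}=\Pi_mK\Pi_m$, with density $F_m$. Then $F_m\to F$ in probability. The polynomial $\log F_m$ has bounded mean and bounded linear part. Its quadratic part has matrix $\{I-(I-hK^{(m)})^\top(I-hK^{(m)})\}/2$. This matrix is bounded in Frobenius norm. For large $m$ its eigenvalues stay below $1/2$ by a fixed margin, because $I-hK$ is invertible. So $F_m$ is bounded in $L^a$ for some $a>1$, and we may pass to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\emph{Step 1: coordinates.} Apply the Gram--Schmidt process, discarding dependent vectors, to the following list: the columns of $E$, the other columns of $X$, the vector $g_n$, and the pairs of left and right singular vectors of $K_n$ in order of decreasing singular value. Then $d_n$ and $g_n$ lie in the first $p+1$ coordinates. The $(j+1)$th singular value of $K_n$ is at most $(j+1)^{-1/2}$. Hence
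\[
\|K_n-\Pi_mK_n\Pi_m\|\le2(j+1)^{-1/2}\qquad\text{for }m=p+1+2j .
\]
A diagonal argument gives a subsequence along which $\|K_n-K\|\to0$, $g_n\to g$ and $d_n\to d$. By Fatou's lemma, $\|K\|_F\le1$.

Put $R_n=K_n-K$. Thin the subsequence so that $s$ and the endpoints of $s(\mathcal R-\rho_0)$ converge in the extended line, and so that $\|R_n\|_F^2\to c_1$ and $\tr R_n^2\to c_2$. By (F),
\[
\|K_n\|_F^2\to\|K\|_F^2+c_1,\qquad \tr K_n^2\to\tr K^2+c_2 .
\]
Therefore $c=c_1+c_2=\lim\|R_n+R_n^\top\|_F^2/2\ge0$.

The spectrum is continuous under norm convergence of compact operators. Lemma \ref{L1} and $\tau_n\to0$ therefore give the following.
\begin{quote}
(S) One of $\pm r(K)$ lies in the spectrum of $K$, and the distance from $0$ to the boundary of $\mathcal H$ is $1/r(K)\in[1,\infty]$.
\end{quote}

\emph{Step 2: the score.} Realize $\xi_n$ as $d_n+\Pi_n\zeta$. Since $\tr K_n=0$,
\[
T_{n,1}=Q_K(\xi)+g^\top\xi+Q_{R_n}(\zeta)+o_P(1),\qquad T_{n,2}=Q_{\Pi_n/\sqrt{2n}}(\zeta)+o_P(1).
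\]
For real $x,y$ let $B_n=x(R_n+R_n^\top)/2+y\Pi_n/\sqrt{2n}$. Then $\|B_n\|\to0$. Also $2\|B_n\|_F^2\to cx^2+y^2$, because $\langle R_n,\Pi_n\rangle=-\langle K,\Pi_n\rangle=o(\sqrt n)$ by (F). Let $b_j$ be the eigenvalues of $B_n$, and let $a_j$ be the coordinates of a fixed $a\in\ell^2$ in an eigenbasis. Then
\[
\E e^{iQ_{B_n}(\zeta)+ia^\top\zeta}=\prod_j\frac{e^{-ib_j}}{(1-2ib_j)^{1/2}}\exp\Big\{\frac{-a_j^2}{2(1-2ib_j)}\Big\}\to e^{-(cx^2+y^2+\|a\|^2)/2}.
\]
So the two remaining quadratic forms converge stably to $(\sqrt cN_1,N_2)$, independent of $\zeta$. This proves statement 1.

Define
\[
A_n=T_{n,1}-\xi_n^\top PK_n\xi_n,\qquad V_n=\|MK_n\xi_n+g_n\|^2 .
\]
Since $P$ has finite rank, $PK_n\xi_n\to PK\xi$ in probability. Hence $A_n$ converges, jointly with $T_n$, to $A=T_1-\xi^\top PK\xi$. Next, $MK_n\xi_n+g_n=MK\xi+g+MR_n\zeta+o(1)$. The variable $\|MR_n\zeta\|^2$ has mean tending to $c_1$. The inner product of $MR_n\zeta$ with $MK\xi+g$ has mean $\langle MK,R_n\rangle\to0$. Both have variance $O(\|R_n\|^2)$. Thus
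\begin{equation}\label{V}
V_n\to V=\|MK\xi+g\|^2+c_1\quad\text{in probability}.
\end{equation}
From now on let Assumption \ref{A3} hold. It gives $\|MK\|_F^2+\|g\|^2+c_1>0$, so $V>0$ almost surely.

\emph{Step 3: the likelihood.} Use the parameter $h=su=st/(1-\tau_nst)$, an increasing function of $\rho$. Let $\mathcal H_n$ be its range over the closure of $\mathcal R$. This interval is closed, since $\mathcal R$ is bounded unless all $\omega_i$ vanish, in which case $\gb=0$. Its endpoints converge to those of $\mathcal H$. By \eqref{fact}, the profile likelihood \eqref{prof} divided by its value at $\rho_0$ is
\[
\Lambda_n(h)=\det(I-hK_n)\Big(1-\frac{2hA_n-h^2V_n}{\|M\xi_n\|^2}\Big)^{-n/2}.
\]
The determinant $\det_3(I-B)=\prod_j(1-\lambda_j)e^{\lambda_j+\lambda_j^2/2}$, where the $\lambda_j$ are the eigenvalues of $B$, is Lipschitz on bounded sets of the Schatten class of order 3 \citep[Theorem 9.2]{simon}. By Lidskii's theorem, $\tr K^2$ is the sum of the squared eigenvalues of $K$. Using (F) and $\tr K_n=0$,
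\[
\det(I-hK_n)={\det}_3(I-hK_n)\,e^{-h^2\tr K_n^2/2}\to\Delta(h):={\det}_2(I-hK)\,e^{-c_2h^2/2}
\]
locally uniformly. Since $\|M\xi_n\|^2/n\to1$, the process $\Lambda_n$ converges in law, locally uniformly and jointly with $T_n$, to $\Delta(h)e^{hA-h^2V/2}$. This is \eqref{Lam}.

\emph{Step 4: existence and tightness.} The expression in parentheses in $\Lambda_n$ is at least $1-A_n^2/(V_n\|M\xi_n\|^2)$, which tends to one. So, with probability tending to one, $\Lambda_n$ is continuous and vanishes at any finite endpoint of $\mathcal R$ that is excluded from $\mathcal R$. It therefore suffices to show that the set $\{h\in\mathcal H_n:\Lambda_n(h)\ge1\}$ is bounded in probability.

This is immediate in case (b) when $s$ is bounded. Otherwise we claim that
\begin{equation}\label{w}
\limsup_n w/s^2\le0.99\,c_1 .
\end{equation}
Only case (b) with $s\to\infty$ needs proof. Put $b=1+\rho_0\gb$. The eigenvalues of $H$ are $\lambda_i=(b\omega_i-\gb)/(1-\rho_0\omega_i)$. Since $\sum_i\omega_i=0$, we have $\sum_i|b\omega_i-\gb|^2\ge b^2\sum_i|\omega_i|^2$. With $\alpha_n=(1+2\gb)/s\to0$, it follows that
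\[
w/s^2\le0.99\sum_i\min\{|\lambda_i/s|^2,\ \alpha_n^2\}.
\]
Take the diagonal part of a complex Schur form of $K_n$, set its entries of modulus above $\sqrt{\alpha_n}$ to zero, and let $D_n$ be the resulting operator. At most $1/\alpha_n$ entries are removed, so $w/s^2\le0.99(\|D_n\|_F^2+\alpha_n)$. Since $\|D_n\|\to0$, (F) gives
\[
\|D_n\|_F^2=\langle K_n,D_n\rangle\le\|R_n\|_F\|D_n\|_F+o(1).
\]
This proves \eqref{w}.

By Lemma \ref{L1}(2), $\Lambda_n(h)\ge1$ implies
\[
h^2\Big(V_n-\frac{w}{s^2}\,\frac{\|M\xi_n\|^2}{n}\Big)\le2hA_n .
\]
By \eqref{V} and \eqref{w}, the factor in parentheses is at least $0.01V+o_P(1)$. Since $V>0$ and $A_n=O_P(1)$, the required bound follows.

\emph{Step 5: the estimators.} Let $\hat h_n$ correspond to $\hat\rho_S$. Take any subsequence along which $(\hat h_n,T_n,\Lambda_n,\xi)$ converges in law, and use a Skorokhod representation. Every interior point $h$ of $\mathcal H$ lies in $\mathcal H_n$ eventually, so $\Lambda(\hat h)\ge\Lambda(h)$. Hence $\hat h$ maximizes $\Lambda$ over $\mathcal H$. The least squares formulas give
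\[
Z_{n,1}=\frac{\hat h_n}{1+\tau_n\hat h_n},\qquad Z_{n,3}=E^\top\{\xi_n-Z_{n,1}(K_n+\tau_nI)\xi_n\},
\]
\[
\frac{\hat\sigma_S^2}{\sigma_0^2}=(1-\tau_nZ_{n,1})^2\,\frac{\|M\xi_n\|^2-2\hat h_nA_n+\hat h_n^2V_n}{n}.
\]
By \eqref{tau}, the last expression is $1-2\tau_nZ_{n,1}+\sqrt{2/n}\,T_{n,2}+O_P(1/n)$. So $Z_{n,2}=T_{n,2}+o_P(1)$, and $Z$ has the stated form.

In case (a), $\Delta$ is log-concave on $\mathcal H$, being a limit of log-concave functions. Since $V>0$, the maximizer is unique. If $r(K)=0$, then $\mathcal H=\mathbb R$, $\det_2(I-hK)\equiv1$ and $c_2=\lim\tr K_n^2\ge0$. So the unique maximizer is
\begin{equation}\label{ratio}
\hat h=\frac{T_1-\xi^\top PK\xi}{\|MK\xi+g\|^2+c},
\end{equation}
whose denominator is at least $V>0$. \qed

\subsection{Proof of Theorem \ref{T2}}
\emph{Statement 1.} Suppose $\kappa_{n,S}\to0$. Then Assumption \ref{A3} holds, and along every subsequence in Theorem \ref{T1} we have $K=0$ and $c=1-\|g\|^2$. By \eqref{ratio}, $Z=T$. Since $E^\top g=0$, the vector $T$ is $N(\lim m_n,I)$. This proves sufficiency.

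Conversely, suppose $T_n-m_n\xrightarrow{d}N(0,I)$. Along any subsequence in Theorem \ref{T1}, the normal variable $T_1$ equals $Q_B(\zeta)+a^\top\zeta+\sqrt cN_1$ plus a constant, where $B=(K+K^\top)/2$ and $a\in\ell^2$. Its fourth cumulant is $48\tr B^4+48\|Ba\|^2$. So $B=0$ and $K$ is skew-symmetric. Then $\|K\|=r(K)$ and the spectrum of $K$ is purely imaginary. By (S), $K=0$. Hence $\kappa_{n,S}\to0$.

\emph{Statement 2.} Here $\nu=0$, so $\kappa_{n,S}^{-2}$ is the stable rank of $G$ for every $S$. Thus (i) implies (ii), and (ii) implies (iii).

Suppose that (iii) holds and (i) fails. Take $S=\emptyset$ and a subsequence in Theorem \ref{T1} along which $K\ne0$ and $Z_{n,1}\xrightarrow{d}\hat h$. By the convergence of types theorem, $\hat h$ is normal or constant. Write $\Prob_0$ and $\E_0$ for the limit model with $d=0$. The law of $\xi$ has the positive density $\ell=\exp(d^\top\xi-\|d\|^2/2)\in L^2(\Prob_0)$ with respect to $\Prob_0$.

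Suppose first that $\hat h$ is a constant $h_0$. Then $\Lambda(h_0)\ge\Lambda(0)=1$ almost surely, also under $\Prob_0$. Lemma \ref{L2} gives $\E_0\Lambda(h_0)=1$, so $\Lambda(h_0)=1$. Thus the interior point $0$ is a maximizer, and $T_1=\Lambda'(0)=0$ almost surely. This is impossible, because $T_1$ has variance one under $\Prob_0$.

So $\hat h$ is normal with positive variance. Then $\mathcal H=\mathbb R$, and (S) gives $r(K)=0$. Put $Q=Q_K(\xi)$ and $U=\|K\xi\|^2$. Then $U>0$ almost surely, and
\[
\hat h=\frac{Q+\sqrt c\,N_1}{U+c}.
\]
We show that the tails of this ratio are not normal. We use two facts.

First, for each $a>0$ there is a $C$ such that $\mathcal B_a=\{U\le a,\ |Q|\le C\}$ has positive probability. Indeed, $\|K(I-\Pi_m)\xi\|$ is small in $L^2$ for large $m$, and the independent vector $\Pi_m\xi$ has full support.

Second, let $F_h=\exp(hQ-h^2U)$. Lemma \ref{L2}, applied at $2h$, gives $\E_0F_h^2=1$ for all real $h$.

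\emph{Case $c>0$.} Let $\bar\Phi$ be the standard normal tail function. For $h>0$,
\[
\Prob(\hat h>h)\ge\Prob(\mathcal B_a)\,\bar\Phi\big(\{h(c+a)+C\}/\sqrt c\big).
\]
Letting $h\to\infty$ and then $a\to0$ shows that the normal variable $\hat h$ has variance at least $1/c$. So, for at least one choice of sign,
\begin{equation}\label{lower}
\Prob(\pm\hat h>h)\ge\bar\Phi(h\sqrt c)\qquad\text{for all }h>0 .
\end{equation}
On the other hand, for all real $x$ and $h>0$,
\[
\Prob(\sqrt cN_1>ch+x)=\int_x^\infty\frac{e^{-(ch+y)^2/(2c)}}{\sqrt{2\pi c}}\,dy\le\frac{e^{-ch^2/2}}{h\sqrt{2\pi c}}\,e^{-hx}.
\]
Conditioning on $\xi$ and taking $x=hU\mp Q$ gives
\[
\Prob(\pm\hat h>h)\le\frac{e^{-ch^2/2}}{h\sqrt{2\pi c}}\ \E_0[\ell F_{\pm h}].
\]
As $h\to\infty$, $F_{\pm h}$ tends to zero almost surely and is bounded in $L^2(\Prob_0)$. It therefore tends to zero weakly in $L^2(\Prob_0)$. Both tails are thus $o(\bar\Phi(h\sqrt c))$, which contradicts \eqref{lower}.

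\emph{Case $c=0$.} We use Cram\'er's method of exponential tilting. For $h>0$ put $\Xi=2hQ-2h^2U$, so that $\{\hat h>h\}=\{\Xi>0\}$. Under $\Prob_0$, after an orthogonal change of coordinates,
\[
\Xi=\sum_ja_j(\zeta_j^2-1)-2h^2\|K\|_F^2 .
\]
Here the $a_j$ are the eigenvalues of $\{I-(I-2hK)^\top(I-2hK)\}/2$. They are square summable, and $\sup_ja_j<1/2$.

The function $f(\lambda)=\log\E_0e^{\lambda\Xi}$ is strictly convex, and $f(0)=f(1)=0$. Let $\lambda_*\in(0,1)$ be its minimizer, and put $I_h=-f(\lambda_*)$. Convexity gives $I_h\le-2f(1/2)=-2\log\E_0F_h$. Since $\E_0F_h\ge\Prob_0(\mathcal B_a)e^{-Ch-ah^2}$ for each $a>0$, we obtain $I_h=o(h^2)$.

Let $d\Prob_*=e^{\lambda_*\Xi+I_h}d\Prob_0$. Under $\Prob_*$ the $\zeta_j$ are independent $N(0,r_j)$, where $r_j=(1-2\lambda_*a_j)^{-1}$, and $\Theta=\lambda_*\Xi$ has mean zero. So $\Theta$ is distributed as $\frac12\sum_j(r_j-1)(\chi_j^2-1)$, with independent standard normal $\chi_j$. Its variance is $v^2=\frac12\sum_j(r_j-1)^2$, and $\E_*\Theta^4\le15v^4$. H\"older's inequality gives $\E_*\Theta_+=\E_*|\Theta|/2\ge v/(2\sqrt{15})$. By the Cauchy--Schwarz and Chebyshev inequalities,
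\[
\Prob_*(0<\Theta\le11v)\ge\tfrac1{60}-\tfrac1{121}\ge\tfrac1{120}.
\]
The number $I_h$ is the Kullback--Leibler divergence of $\Prob_*$ from $\Prob_0$. Using $r-1-\log r\ge(r-1)^2/\{2\max(1,r)\}$ and $r_j\le1+\sqrt2v$,
\[
I_h=\frac12\sum_j(r_j-1-\log r_j)\ge\frac{v^2}{2(1+\sqrt2v)} .
\]
Hence $v\le1+5I_h$, and
\[
\Prob_0(\Xi>0)=e^{-I_h}\,\E_*[e^{-\Theta};\Theta>0]\ge\frac{e^{-11-56I_h}}{120}=e^{-o(h^2)} .
\]
Finally, $\Prob_0(\Xi>0)^2\le e^{\|d\|^2}\Prob(\Xi>0)$ by the Cauchy--Schwarz inequality. So $\Prob(\hat h>h)\ge e^{-o(h^2)}$, which no normal law satisfies. \qed

\subsection{Proof of Theorem \ref{T3}}
Now let $\zeta=\epsilon/\sigma_0$, so that $\xi_n=d_n+\zeta$. The moment condition gives $\Var(\zeta^\top B\zeta)\le C\|B\|_F^2$ for all matrices $B$. Since $\|K_n\|\to0$, it follows that $T_n=O_P(1)$, $PK_n\xi_n=o_P(1)$ and $V_n=\|MK_n\|_F^2+\|g_n\|^2+o_P(1)$. These facts replace Step 2 of the proof of Theorem \ref{T1}, along any subsequence on which $T_n$ converges in law. The other steps do not use normality, and with $K=0$ they give $Z_n-T_n=o_P(1)$.

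Work in the original coordinates. Up to $o_P(1)$, a fixed linear combination of the entries of $T_n-m_n$ equals $\zeta^\top B\zeta-\tr B+b^\top\zeta$. Here $B$ is symmetric, $\|B\|\to0$, $\max_i|b_i|\to0$ and $\|B\|_F+\|b\|=O(1)$. Let $\Gamma$ be twice the strictly lower triangular part of $B$. The linear combination is the sum of the martingale differences
\[
\zeta_i(\Gamma\zeta)_i+f_i,\qquad f_i=B_{ii}(\zeta_i^2-1)+b_i\zeta_i .
\]
By Matsaev's theorem, triangular truncation is bounded in the Schatten norm of order 4, uniformly in $n$ \citep[Chapter III]{gk}. Therefore $\|\Gamma\|^2\le\|\Gamma^\top\Gamma\|_F\le C\|B\|\|B\|_F\to0$.

The sum of the conditional variances is $\|\Gamma\zeta\|^2+2a^\top\Gamma\zeta$ plus a constant, where $a_i=\E\zeta_if_i$ and $\|a\|=O(1)$. Its variance tends to zero. Moreover, $\sum_i\E\{\zeta_i(\Gamma\zeta)_i\}^4\le C\|\Gamma\|^2\|\Gamma\|_F^2\to0$, and $|f_i|\le(|B_{ii}|+|b_i|)(1+\zeta_i^2)$. These two bounds give Lindeberg's condition. The martingale central limit theorem and the Cram\'er--Wold device complete the proof. \qed

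\subsection{Proof of Theorem \ref{T4}}
Put $\eta_n=K_n\xi_n+g_n$ and $z=L(\theta_S-\theta_{0,S})$. Then
\[
\{tWY+X_S(\beta_S-\beta_{0,S})\}/\sigma_0=z_1(\eta_n+\tau_n\xi_n)+Ez_3 .
\]
Substituting this into $\mathcal O$ gives $z^\top\hat m_n=d_n^\top\{z_1(\eta_n+\tau_n\xi_n)+Ez_3\}$ and
\begin{align*}
z^\top\Omega_nz={}&z_1^2\tr K_n^2+z_2^2+\|z_1\eta_n+Ez_3\|^2\\
&+2\tau_nz_1(z_1T_{n,1}+z_3^\top T_{n,3})+\tau_n^2z_1^2(\|\xi_n\|^2-n).
\end{align*}
Take a subsequence as in Theorem \ref{T1}, and let $\eta=K\xi+g$. By \eqref{tau} and the argument for \eqref{V}, $(\hat m_n,\Omega_n)\to(\hat m,\Omega)$ in probability, where
\[
\hat m=(d^\top\eta,\ 0,\ E^\top d),\qquad z^\top\Omega z=(\tr K^2+c)z_1^2+z_2^2+\|z_1\eta+Ez_3\|^2 .
\]
The condition $\kappa^*_{n,S}\to0$ is equivalent to $K^2=0$, $KP_X=0$ and $Kg=0$ along every such subsequence.

\emph{Statement 1.} The space $\ker K$ contains the range of $K$, the vectors $g$ and $d$, and the columns of $E$. Split $\zeta$ into independent components $\zeta'$ and $\zeta''$, along $\ker K$ and its orthogonal complement. Then $\eta=K\zeta''+g$ lies in $\ker K$. The singular value decomposition of $K$ gives
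\[
T_1=\eta^\top(d+\zeta')+\sqrt cN_1,\qquad T_3=E^\top(d+\zeta').
\]
Since $\tr K^2=0$, the law of $T$ given $\zeta''$ is $N(\hat m,\Omega)$, and $(\hat m,\Omega)$ is a function of $\zeta''$. The determinant of $\Omega$ is $\|M\eta\|^2+c$, which is the positive denominator in \eqref{ratio}. Solving $\Omega z=T$ gives $z_1=\hat h$, $z_2=N_2$ and $z_3=E^\top(\xi-\hat hK\xi)$. So $Z=\Omega^{-1}T$.

\emph{Statement 2.} Now $d=0$, and $\|\eta\|$ is a function of $\Omega$. Given $\Omega$, the vector $E^\top\zeta$ is $N(0,I)$, so it is independent of $\|\eta\|$. For a column $x$ of $E$, the covariance of $(x^\top\zeta)^2$ and $\|\eta\|^2$ is $2\|Kx\|^2$. Hence $KP_X=0$.

Let $h$ be small, and take $F$ from Lemma \ref{L2}. The variable
\[
\tilde F=Fe^{h\sqrt cN_1-ch^2/2}={\det}_2(I-hK)\,e^{hT_1-h^2(\|\eta\|^2+c)/2}
\]
has mean one. By hypothesis, its conditional mean given $\Omega$ is constant, and so equals one. Lemma \ref{L2} then shows that $\|(I-hK)^{-1}\eta\|$ has the same law as $\|\eta\|$.

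The law of $\|B\zeta+b\|^2$ determines $\|B\|_F$. Indeed, the logarithmic derivative of its Laplace transform is meromorphic. Its poles are the points $-1/(2\varsigma^2)$, where $\varsigma$ is a nonzero singular value of $B$, and the residue there is $-1/2$ times the multiplicity of $\varsigma$. Therefore $\|(I-hK)^{-1}K\|_F^2$ is constant near $h=0$. Its coefficient of $h^2$ gives
\[
\|K^2\|_F^2+2\langle K,K^3\rangle=0 .
\]
By (F) and \eqref{tau}, $G/s\to K$ in the Schatten norm of order 4. Since $G$ is nonnegative, $\langle K,K^3\rangle=\lim s^{-4}\langle G,G^3\rangle\ge0$. So $K^2=0$. Then $(I-hK)^{-1}\eta=K\zeta+g+hKg$. Its second moment is constant in $h$, which forces $Kg=0$. \qed

\subsection{Proof of Theorem \ref{T5}}
Since $L^\top L/n\to\mathcal I_S$, the nonrandom matrices $C_n=\sqrt nL^{-1}$ and their inverses are bounded. We have
\[
\sqrt n(\hat\theta_S-\theta_{0,S})=C_nZ_n,\qquad \mathcal O_S^{-1}\mathcal O_{S,\beta}\delta=C_n\Omega_n^{-1}\hat m_n,\qquad n\mathcal O_S^{-1}=C_n\Omega_n^{-1}C_n^\top .
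\]
Expanding both $\hat\mu_S$ and $\mu(\theta_n)$ about $\theta_0$ gives
\[
\sqrt n\{\hat\mu_S-\mu(\theta_n)\}=J_SC_nZ_n-J_\beta\delta+o_P(1).
\]
The first claim follows from Theorem \ref{T4}(1), applied along subsequences on which $C_n$ converges.

For the second claim, the wide MLE has $\hat t=\hat\rho-\rho_0=O_P(n^{-1/2})$ and $\hat\sigma^2\to\sigma_0^2$ in probability. Also $r(G)^2\le\|G^2\|=o(n)$. So the eigenvalues $\gamma_i/(1-\hat t\gamma_i)$ of the estimated $G$ equal $\gamma_i(1+o_P(1))$, uniformly in $i$. Since $\sum_i|\gamma_i|^2=O(n)$ and $\mathcal O/n=O_P(1)$, the substitution changes $\mathcal O/n$ by $o_P(1)$. The limits of $\mathcal O_S/n$ are invertible, so $b_{n,S}$ and $\mathcal V_{n,S}$ also change by $o_P(1)$.

Finally, if $\|G\|=o(\sqrt n)$, then $K=0$. Hence $\Omega_n\to I$ and $\hat m_n-m_n\to0$ in probability. Since $m_n=L^{-\top}(\mathcal I_n)_{S,\beta}(\beta_n-\beta_0)$, this gives \eqref{focus}. \qed

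\end{document}
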